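\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{\bf Minimax Multi-Wave Reference Sampling for a Large Non-Probability Sample with Many Misclassified Auxiliary Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the auxiliary variable in a reference sample is measured with error, the units that it shares with a non-probability sample can be used to correct both this error and selection bias. We determine how well the best design and estimator can do so when the variable is categorical and the reference sample size $n$ is at most the number of classes $K$. We assume ignorable participation with probabilities in a known interval, non-differential misclassification with probability at most $\epsilon<1/2$, an outcome in $[-1,1]$, exact linkage, and a non-probability sample so large that its distribution is known. The reference sample is collected in $T$ adaptive waves, from the population or from chosen classes of the non-probability sample. For fixed $k$ and $T$, and $K^{1-1/k}\ll n\ll K^{1-1/(k+1)}$, the minimax mean absolute error for the population mean converges to $a\rho^{kT}$, where $\rho=\epsilon/(1-\epsilon)$ and $a$ is explicit. The number of waves needed for root-$n$ accuracy is $\log\min(n,K/n)/\{2\log(1/\rho)\}$, up to $O(\log\log n)$. If units can also be selected from a frame by their recorded class, the exponent $kT$ doubles, to within one.
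\end{abstract}

\section{Introduction}

Weighting a non-probability sample to a reference sample can fail when the two sources measure the auxiliary variables differently. Ang, Clark, Loong and Holmberg (2026) study the case in which the non-probability sample $B$ holds the true variable $x$, while the reference sample $A$ holds an error-prone version $x^*$, such as an out-of-date frame value. They learn the relation between the two from the linked units in $A\cap B$, using kernel regression in the manner of Morikawa, Kim and Kano (2017). They give consistency results for a fixed participation model as the overlap grows. Having found residual bias when the overlap is small, they ask how to design an efficient reference sample with enough overlap.

In this paper, we answer a minimax version of that question for a categorical variable with many classes. An example is a detailed industry code crossed with region. The participation model is logistic with one parameter for each of at most $K$ classes, and its probabilities lie in $[\pi_-,\pi_+]$. Each class is misrecorded with probability at most $\epsilon<1/2$, and the outcome lies in $[-1,1]$. We treat $B$ as a very large administrative file whose distribution is known. Without misclassification, a simple random reference sample of size $n$ would then give error at most $n^{-1/2}$, whatever the value of $K$.

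The designer may draw units from the population, or create overlap deliberately by drawing them from chosen classes of $B$. Sampling takes place in $T$ waves, each planned using the results of the earlier ones. Put
\begin{equation}\label{eq:constants}
\rho=\frac{\epsilon}{1-\epsilon},\qquad a=\frac{\pi_+-\pi_-}{\pi_++\pi_-}.
\end{equation}
We obtain three results on the smallest worst-case mean absolute error over all such designs and all estimators.
\begin{itemize}
\item For fixed $k$ and $T$, and $K^{1-1/k}\ll n\ll K^{1-1/(k+1)}$, the error converges to exactly $a\rho^{kT}$ (Theorem \ref{thm:exact}). In this range, no way of arranging the overlap gives uniform consistency in a bounded number of waves.
\item For $n\le K^\gamma$ with $\gamma<1$ fixed, we find the error for every $T$, up to powers of $\log n$. For $n\le K$, we find the number of waves needed for root-$n$ accuracy, up to $O(\log\log n)$ (Theorem \ref{thm:rate}).
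\item If a frame also allows selection by $x^*$, the limiting error in the first result lies between $a\rho^{2kT+1}$ and $a\rho^{2kT}$ (Theorem \ref{thm:frame}).
\end{itemize}
The quantity behind these results is the length of the chains in the reference sample in which the recorded class of one unit is the true class of the next. A design can build chains of $T$ units on purpose, and up to $k$ of these join by coincidence. Each unit of length reduces the error by the factor $\rho$.

Correcting misclassification with a random validation subsample is classical (Tenenbein 1972). Here only the self-selected members of $B$ can be validated, so a misclassification matrix has to be inverted, as in label shift estimation (Lipton, Wang and Smola 2018). Multi-wave validation designs have been developed by McIsaac and Cook (2015), Chen and Lumley (2020) and Kluger and Bates (2026). In that work, later waves tune the sampling probabilities to lower the variance of a root-$n$ estimator. In our setting, the number of waves decides the rate itself. Zeng, Balakrishnan, Han and Kennedy (2024) give minimax bounds for adjustment with many error-free classes. Their difficulty is that the class means are unknown, which is not the case here.

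The closest statistical result that we know is that of Kong and Valiant (2018). They estimate the unexplained variance of a $d$-dimensional regression from fewer than $d$ independent observations, using unbiased estimates of a polynomial approximation to an inverse matrix. The thresholds $d^{1-1/k}$ already appear in their error bound, and they also prove lower bounds. Their sample is not designed. Our contribution is the trade-off between sample size and adaptivity, with an exact constant and with lower bounds that cover adaptive designs.

Several other ingredients are borrowed. Matrix inversion by weighted random walks is due to von Neumann and Ulam (Forsythe and Leibler 1950). Short walks are joined into long ones by Das Sarma, Gollapudi and Panigrahy (2011), and searches in two directions are used by Lofgren, Banerjee and Goel (2016). Hiding a parity along the paths of a graph is a device from streaming lower bounds (Verbin and Yu 2011; Assadi and N 2021). Canonne and Gur (2018) show that each additional round of queries can help in property testing.

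Section \ref{sec:setup} defines the model and the designs. Section \ref{sec:method} gives our design and estimator, and Section \ref{sec:lower} constructs the least favourable populations. Section \ref{sec:main} combines the two. Section \ref{sec:frame} treats sampling from a frame, and Section \ref{sec:end} discusses what remains open.

\section{Basic Setup}\label{sec:setup}

Each unit has a true class $x$, a recorded class $x^*$, an outcome $y\in[-1,1]$ and an indicator $\delta$ of membership in $B$. Both classes belong to a known set $\mathcal X$ with $|\mathcal X|\le K$. Let $p(x)>0$ be the population share of true class $x$. Let $M(x,x')$ be the probability that a unit of true class $x$ is recorded as $x'$. The target is $\mu_y=E(y)$.

Fix known constants $0<\pi_-<\pi_+<1$ and $0<\epsilon<1/2$. We make the following assumptions.
\begin{enumerate}
\item[\textbf{A1}] \textit{Ignorability}: $\delta$ and $y$ are independent given $x$.
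\item[\textbf{A2}] \textit{Positivity}: $\pi(x)=P(\delta=1\mid x)$ lies in $[\pi_-,\pi_+]$ for every $x$.
\item[\textbf{A3}] \textit{Independence}: units are independent and identically distributed.
\item[\textbf{A4}] \textit{Non-differential error}: $\delta$ and $x^*$ are independent given $x$.
\item[\textbf{A5}] \textit{Bounded misclassification}: $M(x,x)\ge1-\epsilon$ for every $x$.
\end{enumerate}
Assumptions \textbf{A1} to \textbf{A4} are versions of those of Ang et al.\ (2026). Assumption \textbf{A5} makes $M$ invertible, so that $\mu_y$ is identified.

We work in the limit of a large population, in which the law of $(\delta,\delta x,\delta y)$ is known from $B$. In particular, we know
\[
b(x)=p(x)\pi(x),\qquad f=\sum_x b(x),\qquad m(x)=E(y\mid x).
\]
Measures on $\mathcal X$ are written as row vectors and functions as column vectors. Thus $\mu_y=pm$, and the recorded class has distribution $q=pM$.

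A unit enters the reference sample through one of two kinds of draw, each of which uses a fresh unit.
\begin{itemize}
\item A \emph{population draw} takes a random unit. It reveals $x^*$ and $\delta$, and also $(x,y)$ if $\delta=1$.
\item A \emph{$B$-draw at $x$} takes a random member of $B$ with true class $x$. It reveals $y$ and $x^*$. By \textbf{A4}, the latter has distribution $M(x,\cdot)$.
\end{itemize}
A \emph{$T$-wave design} submits $T$ lists of draws in turn, with at most $n$ draws in total. Each list may depend on the known law of $B$, on the results of earlier lists and on random numbers. Define
\[
R_T(n,K)=\inf\,\sup\,E|\hat\mu-\mu_y|,
\]
where the infimum is over $T$-wave designs and estimators, and the supremum is over populations satisfying \textbf{A1} to \textbf{A5}. Clearly $R_T$ is non-increasing in $T$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\epsilon,\pi_-,\pi_+)$.

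Finally, let $\bar\pi=2\pi_-\pi_+/(\pi_-+\pi_+)$, so that $\bar\pi=(1+a)\pi_-=(1-a)\pi_+$. Set $w_0=1/\pi_+$ if $f\ge\bar\pi$, and $w_0=1/\pi_-$ otherwise. Then $\|w_0b-p\|_1$ equals $1-f/\pi_+$ in the first case and $f/\pi_--1$ in the second. In both cases
\begin{equation}\label{eq:start}
\|w_0b-p\|_1\le a.
\end{equation}

\section{Proposed Method}\label{sec:method}

Put $\omega=1/(1-\epsilon)$ and $G=I-\omega M$. By \textbf{A5}, the entries of $G$ are non-positive, and each row sums to $-\rho$. Since $p=\omega q+pG$, iteration gives
\begin{equation}\label{eq:fixed}
p=d+pH,\qquad\text{where } d=\omega q\sum_{j=0}^{T-1}G^j\text{ and } H=G^T.
\end{equation}
We estimate $d$ and $H$ by walks that run side by side through the $T$ waves. We then apply \eqref{eq:fixed} $k$ times, starting from $w_0b$.

Fix an integer $s\ge1$, and write $e_x$ for the unit mass at $x$. A \emph{walk} starts at a given class with weight one. Its $i$th step, from the current class $x$, takes one wave and proceeds as follows.
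\begin{enumerate}
\item Make $si^3$ $B$-draws at $x$. Let $\hat M$ be the empirical distribution of their recorded classes, and put $g=e_x-\omega\hat M$.
\item Move to $x'$ with probability $|g(x')|/\|g\|_1$, and multiply the weight by $\|g\|_1\operatorname{sign}g(x')$.
\end{enumerate}
A walk of length $j$ uses at most $sj^4$ draws. Let $X_j$ and $W_j$ be its final class and weight.

In each step $E(g)=G(x,\cdot)$. Because $\omega M(x,x)\ge1$, we also have
\[
\|g\|_1=\rho+2\{1-\omega\hat M(x)\}_+\le\rho+2\omega|\hat M(x)-M(x,x)|.
\]
The binomial variance and $\omega\le2$ give $(E\|g\|_1^2)^{1/2}\le\rho+2(si^3)^{-1/2}$. We condition on one step at a time and use $\sum_i i^{-3/2}<3$. For a walk started at $x$ and any function $h$, this yields
\begin{equation}\label{eq:walk}
E\{W_jh(X_j)\}=G^jh(x),\qquad EW_j^2\le\kappa_s^2\rho^{2j},\qquad \kappa_s=\exp\{6/(\rho\sqrt s)\}.
\end{equation}
Note that $\kappa_s\le\kappa_1$, and that $\kappa_s\to1$ as $s\to\infty$.

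Now fix an integer $k\ge1$ with $6skT^5\le n$, and put $\nu=n/(6s)$. The design has two parts, and all of its walks are independent.

\emph{Walks from the population.} For each $j=0,\dots,T-1$, make $\lceil\nu/(j+1)^6\rceil$ population draws in the first wave. From the recorded class of each, run a walk of length $j$. Let $\hat d_j$ be the average of $W_je_{X_j}$ over these walks, and put $\hat d=\omega\sum_j\hat d_j$.

\emph{Walks from $B$.} Let $\phi(x)=\{b(x)/f+1/|\mathcal X|\}/2$. For each $t=1,\dots,k$, run $n_t=\lceil\nu/(t^2T^4)\rceil$ walks of length $T$, with starting classes $X_0$ drawn from $\phi$. Let $\hat H_t(x,x')$ be the average over these walks of
\[
W_T\,1\{X_0=x,\ X_T=x'\}/\phi(x).
\]

By \eqref{eq:walk}, $E\hat d=d$ and $E\hat H_t=H$. The design takes $T$ waves. Its two parts use at most $s(2\nu+T^5)$ and $s(2\nu+kT^4)$ draws, so at most $6s\nu=n$ in total. With $h_0=m$ and $h_t=\hat H_th_{t-1}$, the estimator is
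\begin{equation}\label{eq:est}
\hat\mu=w_0bh_k+\sum_{t=1}^k\hat d\,h_{t-1}.
\end{equation}

\begin{remark}
The estimator is linear in $m$. It is therefore a weighted total of $y$ over $B$, with weights that do not depend on the outcome. Unlike inverse participation probabilities, these weights can be negative.
\end{remark}

\begin{lemma}\label{lem:upper}
Under \textbf{A1} to \textbf{A5}, if $6skT^5\le n\le K$, then
\[
R_T(n,K)\le a(\kappa_s\rho^T)^k+C\sqrt{\frac sn}\,\sum_{j=0}^{k-1}\Bigl(\frac{Csk^2T^4\rho^{2T}K}{n}\Bigr)^{j/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fixed}, $dh_{t-1}=ph_{t-1}-ph_t+p(\hat H_t-H)h_{t-1}$. Summing over $t$ gives
\begin{equation}\label{eq:decomp}
\hat\mu-\mu_y=(w_0b-p)h_k+\sum_{t=1}^k\bigl\{\hat d-d+p(\hat H_t-H)\bigr\}h_{t-1}.
\end{equation}
The function $h_{t-1}$ is independent of the walks that form $\hat d$ and $\hat H_t$. Since $E|W_T|\le\kappa_s\rho^T$ from every starting class,
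\[
\max_xE|h_t(x)|\le\kappa_s\rho^T\max_xE|h_{t-1}(x)|.
\]
With \eqref{eq:start} and $|m|\le1$, this bounds the mean absolute value of the first term of \eqref{eq:decomp} by $a(\kappa_s\rho^T)^k$.

For the other terms, let $V_t=\max_xE\{h_t(x)^2\}$. Any walk independent of $h_{t-1}$ satisfies
\[
E\{W_j^2h_{t-1}(X_j)^2\}\le\kappa_s^2\rho^{2j}V_{t-1}.
\]
Given $h_{t-1}$, the value $h_t(x)$ is an average of $n_t$ independent terms. Adding its squared mean and its variance, and using $\phi\ge1/(2K)$, we get
\begin{equation}\label{eq:V}
V_t\le\kappa_s^2\rho^{2T}\Bigl(1+\frac{2K}{n_t}\Bigr)V_{t-1}
\le\frac{13\kappa_1^2sk^2T^4\rho^{2T}K}{n}\,V_{t-1}.
\end{equation}
The same conditioning gives
\begin{align*}
E\{(\hat d-d)h_{t-1}\}^2&\le\frac{\omega^2\kappa_s^2}{\nu}\sum_{j\ge0}(j+1)^6\rho^{2j}\,V_{t-1}\le\frac{C}{\nu}V_{t-1},\\
E\{p(\hat H_t-H)h_{t-1}\}^2&\le\frac{\kappa_s^2\rho^{2T}}{n_t}\sum_x\frac{p(x)^2}{\phi(x)}\,V_{t-1}\le\frac{Ct^2}{\nu}V_{t-1}.
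\end{align*}
The last step uses $\phi\ge\pi_-p/2$ and $T^4\rho^{2T}\le C$. So the $t$th summand in \eqref{eq:decomp} has mean absolute value at most $Ct(sV_{t-1}/n)^{1/2}$. The result follows from \eqref{eq:V}, $V_0\le1$ and $t\le2^{t-1}$.
\end{proof}

\section{Least Favourable Populations}\label{sec:lower}

We first prove a lower bound for a search problem on a random graph. We then build populations in which sampling is no more informative than this search.

\subsection{Hidden parities}

Take $J+1$ layers of $L$ nodes each, and join consecutive layers by independent uniform perfect matchings. This produces $L$ disjoint paths of $J$ edges. Every edge carries a sign $\pm1$, and the product of the signs on a path is its \emph{parity}. Under the law $P_\eta$, where $\eta\in[-1,1]$, the paths are signed independently. Each parity has mean $\eta$, and the signs are uniform given the parity. Let $\bar\theta$ be the average of the $L$ parities.

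A \emph{query} names a node and a direction, forward or backward. It returns the neighbour in that direction and the sign of the edge between them. For $Q>0$, define
\[
\psi(Q)=\max\bigl\{1-Q,\ \tfrac1{12}\min(1,Q^{-1/2})\bigr\}.
\]

\begin{lemma}\label{lem:query}
A randomised algorithm makes at most $n$ queries in $T$ waves, where $1\le n\le L/144$, and returns $\hat\theta$. Let $D=1$ if it uses only forward queries, and $D=2$ otherwise. If $j\ge0$ is an integer with $J>DjT$, then for some $\eta$,
\[
E_\eta|\hat\theta-\bar\theta|\ge\psi(Q),\qquad\text{where } Q=n^{j+1}/L^j.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the number of paths all of whose edges are revealed. We first show that $E_\eta Z\le Q$ for every $\eta$.

Call a node a \emph{seed} if it is named in some wave without having been named or returned in an earlier wave. There are at most $n$ seeds. Number them by wave, and within a wave by order in the list. By induction on $t$, a node named in wave $t$ is within $t-1$ edges of a seed on its path. If $D=1$, it is that seed or lies forward of it. Each seed therefore accounts for at most $DT$ revealed edges. Since $J>DjT$, a fully revealed path contains at least $j+1$ seeds.

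Fix indices $i_0<\dots<i_j$. Let $F_r$ be the event that seeds $i_0,\dots,i_r$ exist and lie on one path. For $r\ge1$, suppose that seed $i_r$ exists. Condition on the algorithm's random numbers and on all answers received before the wave in which that seed is named. This determines seeds $1,\dots,i_r$. Let $U$ be the set of nodes in the layer of seed $i_r$ that were not named or returned before that wave and are not among the first $i_r-1$ seeds. Then $U$ contains seed $i_r$. Also $|U|\ge L-n$, because a query involves at most one node in each layer.

Permuting the nodes of $U$, with their signed edges, preserves the law of the graph, the answers received and the event $F_{r-1}$. So, given also $F_{r-1}$, all nodes of $U$ are equally likely to lie on the path of seed $i_0$. At most one of them does. It follows that $P_\eta(F_r)\le P_\eta(F_{r-1})/(L-n)$. Hence
\[
E_\eta Z\le\binom n{j+1}(L-n)^{-j}\le Q,
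\]
where we used $(j+1)!\ge2^j$ and $L-n\ge L/2$.

Next we compare the laws of the algorithm's observations under $P_\eta$ and $P_{-\eta}$. Write $\mathrm{TV}_\eta$ for their total variation distance. Condition on the unsigned graph and the random numbers, whose law does not depend on $\eta$, and read the answers one at a time. A newly revealed sign is uniform given the past, unless it completes a path. In that case it reveals a parity whose conditional mean is $\eta$ or $-\eta$.

The two laws therefore agree on outcomes with $Z=0$, and so $\mathrm{TV}_1\le Q$. For $0<\eta\le1/2$, the chain rule bounds their Kullback--Leibler divergence by
\[
(E_\eta Z)\,\eta\log\frac{1+\eta}{1-\eta}\le3Q\eta^2.
\]
For $\eta=\frac14\min(1,Q^{-1/2})$, Pinsker's inequality then gives $\mathrm{TV}_\eta\le(3/32)^{1/2}<1/3$.

Finally, $|\hat\theta-\eta|+|\hat\theta+\eta|\ge2\eta$, and $\bar\theta$ has variance $(1-\eta^2)/L$. Thus
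\[
\tfrac12\bigl(E_\eta|\hat\theta-\bar\theta|+E_{-\eta}|\hat\theta-\bar\theta|\bigr)
\ge\eta(1-\mathrm{TV}_\eta)-\{(1-\eta^2)/L\}^{1/2}.
\]
The choice $\eta=1$ gives $1-Q$. The choice $\eta=\frac14\min(1,Q^{-1/2})$ gives the other term of $\psi$, because $Q\le n\le L/144$ implies $L^{-1/2}\le\frac1{12}\min(1,Q^{-1/2})$.
\end{proof}

\subsection{From signed graphs to populations}\label{sec:construction}

Fix $\ell\ge0$, and take a signed graph with layers $-1,0,\dots,\ell$, so that $J=\ell+1$. For a node $v$, let $\tau(v)$ be the product of the signs on its path up to $v$. Layer $i\ge0$ is given the population share
\[
\alpha_i=(1-\rho)\rho^i\quad(0\le i<\ell),\qquad\alpha_\ell=\rho^\ell.
\]
These shares sum to one. Each node $v$ in a layer $i\ge0$ carries two classes $(v,\sigma)$, $\sigma=\pm1$, with
\[
p(v,\sigma)=\frac{\alpha_i}{2L}\{1+a\tau(v)\sigma\},\qquad
\pi(v,\sigma)=\frac{\bar\pi}{1+a\tau(v)\sigma}\in\{\pi_-,\pi_+\}.
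\]
The outcome is $y=\sigma$ in layer $\ell$ and $y=0$ elsewhere.

Every unit is misrecorded with probability $\epsilon$, independently of participation. In layer $\ell$, class $(v,\sigma)$ is misrecorded as $(v,-\sigma)$. In an earlier layer it is misrecorded as $(v',-z\sigma)$, where $v'$ is the forward neighbour of $v$ and $z$ is the sign of their edge.

This population has $2L(\ell+1)$ classes and satisfies \textbf{A1} to \textbf{A5}. It has three further properties.
\begin{enumerate}
\item[(i)] The mean is $\mu_y=a\rho^\ell\bar\theta$.
\item[(ii)] We have $b(v,\sigma)=\bar\pi\alpha_i/(2L)$. So the known law of $B$ is the same for every signed graph, and $(bM)(v,\sigma)$ depends only on the layer.
\item[(iii)] In layer $i$, $q(v,\sigma)=\beta_i+\beta_i'\tau(v)\sigma$, where $\beta_i$ and $\beta_i'$ do not depend on the graph, and $\beta_i'=0$ for $i\ge1$.
\end{enumerate}
To see (iii), note that the class in layer $i-1$ that is misrecorded as $(v,\sigma)$ has share $\alpha_{i-1}\{1-a\tau(v)\sigma\}/(2L)$. Hence $2L\beta_i'/a$ equals
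\[
(1-\epsilon)\alpha_i-\epsilon\alpha_{i-1}\quad(1\le i<\ell),\qquad
(1-2\epsilon)\alpha_\ell-\epsilon\alpha_{\ell-1}\quad(i=\ell\ge1).
\]
Both expressions vanish, since $(1-\epsilon)\rho=\epsilon$ and $(1-2\epsilon)\rho=\epsilon(1-\rho)$. Outside layer $0$, misclassification thus hides the selection effect exactly.

\begin{lemma}\label{lem:lower}
Let $j\ge0$ be an integer and $L=\lfloor K/(2jT+2)\rfloor$. If $L\ge144n$, then
\[
R_T(n,K)\ge a\rho^{jT}\,\psi(n^{j+1}/L^j).
\]
\end{lemma}

\begin{proof}
Use the populations above with $\ell=jT$. We show that each draw can be simulated with at most one forward query in the same wave.

A $B$-draw at $(v,\sigma)$ needs only the forward edge of $v$, and needs no query in layer $\ell$. A population draw gives a member of $B$ with probability $\bar\pi$. In that case we choose its class from $b/\bar\pi$ and simulate a $B$-draw.

Otherwise we must generate $x^*$ from $(q-bM)/(1-\bar\pi)$. By (ii) and (iii), its layer has a known distribution and its node $v$ is uniform within the layer. If the layer is at least $1$, then $\sigma$ is uniform and no query is needed. In layer $0$, the distribution of $\sigma$ is a known function of $\tau(v)$. A forward query at a uniformly chosen node of layer $-1$ supplies a uniform $v$ together with $\tau(v)$.

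Given the signed graph, the simulated draws have exactly the required joint law. By (ii), the design receives the same information about $B$ for every graph. So any design and estimator yield an algorithm as in Lemma \ref{lem:query}, with $D=1$, $J=jT+1$ and $\hat\theta=\hat\mu/(a\rho^\ell)$. The result follows from (i), since the worst-case risk is at least the average risk under any $P_\eta$.
\end{proof}

\begin{remark}
The proof also covers designs that draw directly from the non-participants. It covers designs that select members of $B$ by their outcome as well, because $y$ is a function of $x$ in these populations.
\end{remark}

\section{Minimax Error and the Number of Waves}\label{sec:main}

Lemmas \ref{lem:upper} and \ref{lem:lower} agree in their leading constant. This gives our main result.

\begin{theorem}\label{thm:exact}
In the setting of Section \ref{sec:setup}, fix an integer $k\ge1$. Let $n$, $K$ and $T$ vary so that
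\begin{equation}\label{eq:regime}
\frac{\rho^{2T}n^k}{(T^4K)^{k-1}}\to\infty\qquad\text{and}\qquad\frac{T^kn^{k+1}}{K^k}\to0.
\end{equation}
Then
\[
R_T(n,K)=\{1+o(1)\}\,\frac{\pi_+-\pi_-}{\pi_++\pi_-}\Bigl(\frac{\epsilon}{1-\epsilon}\Bigr)^{kT}.
\]
For fixed $T$, condition \eqref{eq:regime} says that $n/K^{1-1/k}\to\infty$ and $n/K^{1-1/(k+1)}\to0$.
\end{theorem}

\begin{proof}
The second condition gives $Tn/K\to0$. So Lemma \ref{lem:lower} eventually applies with $j=k$ and $L\ge K/(8kT)$. Then $n^{k+1}/L^k\to0$, and $R_T\ge\{1-o(1)\}a\rho^{kT}$.

For the upper bound, observe that
\[
n\rho^{2kT}=\Bigl(\frac{\rho^{2T}n^k}{K^{k-1}}\Bigr)^k\Bigl(\frac{K^k}{n^{k+1}}\Bigr)^{k-1}\to\infty.
\]
Hence $n\to\infty$ and $T=O(\log n)$, so Lemma \ref{lem:upper} eventually applies for each fixed $s$. The contribution of $j=0$ to its bound is $o(\rho^{kT})$ by the last display. The contribution of $j=k-1$ is $o(\rho^{kT})$ by the first condition in \eqref{eq:regime}. The terms form a geometric progression, so the others are also $o(\rho^{kT})$. Thus $\limsup R_T/(a\rho^{kT})\le\kappa_s^k$. Now let $s\to\infty$.
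\end{proof}

For example, take $\epsilon=0.2$ and participation probabilities between $0.1$ and $0.4$. Then $a=0.6$ and $\rho=1/4$. When $1\ll n\ll K^{1/2}$, the limiting errors for one, two and three waves are $0.15$, $0.0375$ and about $0.0094$. Raising a one-wave sample size into the range $K^{1/2}\ll n\ll K^{2/3}$ has the same effect as adding a second wave.

With more waves, sampling variability becomes the main source of error. The next result describes this transition.

\begin{theorem}\label{thm:rate}
In the setting of Section \ref{sec:setup}, the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Fix $0<\gamma<1$. If $n\le K^\gamma$, then for every $T\ge1$,
\[
(\log n)^{-C}\,\Psi_T\le R_T(n,K)\le(\log n)^{C}\,\Psi_T,\qquad
\Psi_T=\max_{j\ge0}\ \rho^{jT}\min\Bigl\{1,\Bigl(\frac{K^j}{n^{j+1}}\Bigr)^{1/2}\Bigr\}.
\]
The maximum is over integers. Here $C$ and the threshold for $n$ may also depend on $\gamma$.
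\item[(b)] Let $n\le K$ and $\Lambda=\min(n,K/n)$. Then
\begin{align*}
R_T(n,K)&\le Cn^{-1/2}&&\text{if }\rho^{-2T}\ge\Lambda(\log n)^{7},\\
R_T(n,K)&\ge c\,n^{-1/2}\log n&&\text{if }\rho^{-2T}\le\Lambda(\log n)^{-3}.
\end{align*}
The number of waves needed for root-$n$ accuracy is therefore
\[
\frac{\log\min(n,K/n)}{2\log(1/\rho)}+O(\log\log n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k$ be the least positive integer with $K^k\ge n^{k+1}$. Then $k\le1/(1-\gamma)$, and the maximum defining $\Psi_T$ is attained at some $j\le k$. Let $T_1$ be the least integer with $\rho^{T_1}\le n^{-1/2}$, so that $T_1=O(\log n)$.

Suppose that $T\le T_1$. In Lemma \ref{lem:upper} with $s=1$, every term is at most $CT^{2k}\Psi_T$. Lemma \ref{lem:lower} applies for each $j\le k$, with $L\ge cK/\log n\ge144n$. It gives $R_T\ge c(\log n)^{-k/2}\Psi_T$.

If $T>T_1$, then $\Psi_T=\Psi_{T_1}=n^{-1/2}$. The upper bound follows from $R_T\le R_{T_1}$, and the lower bound from Lemma \ref{lem:lower} with $j=0$.

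(b) For the upper bound it suffices to take the least $T$ satisfying the condition, so that $T=O(\log n)$. Apply Lemma \ref{lem:upper} with $s=1$. If $\Lambda=n$, take $k=1$ and use $\rho^T\le n^{-1/2}$. Otherwise take $k=\lceil\log_2n\rceil$. For large $n$ we then have $\kappa_1\rho^T\le1/2$ and $Ck^2T^4\rho^{2T}K/n\le1/4$. The bound is at most $a/n+2Cn^{-1/2}$.

The condition for the lower bound implies $T=O(\log n)$ and $K/n\ge(\log n)^3$. So Lemma \ref{lem:lower} applies with $j=1$ and $L\ge K/(8T)$. It gives
\[
\sqrt n\,R_T\ge\frac a{12}\,\rho^T\min\Bigl(n,\frac{K}{8Tn}\Bigr)^{1/2}\ge c\,\rho^T(\Lambda/T)^{1/2}\ge c\log n.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $n\to\infty$ with $n\le K^\gamma$ for a fixed $\gamma<1$. Then $R_T\to0$ if and only if $T\to\infty$. For necessity, apply Lemma \ref{lem:lower} with a fixed $j>\gamma/(1-\gamma)$. For sufficiency, apply Lemma \ref{lem:upper} with $k=s=1$ and an arbitrarily large fixed number of waves.
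\end{remark}

\section{Selecting Units from an Out-of-Date Frame}\label{sec:frame}

In the business data study of Ang et al.\ (2026), the reference sample is selected using the error-prone variable. To allow such designs, suppose that a frame lists $x^*$ for every unit, so that $q$ is known. The budget $n$ now limits the number of units whose linkage between the frame and $B$ is resolved.

In addition to the earlier draws, the designer may make a \emph{frame draw at $x'$}. This takes a random unit with $x^*=x'$ and reveals $\delta$, and also $(x,y)$ if $\delta=1$. It finds a member of $B$ with true class $x$ with probability
\begin{equation}\label{eq:frame}
b(x)M(x,x')/q(x').
\end{equation}
Let $R^F_T(n,K)$ be the minimax error over these designs. Chains can now be extended at both ends in each wave.

\begin{theorem}\label{thm:frame}
In the setting of Section \ref{sec:setup}, with a frame as above, fix $k,T\ge1$. Suppose that $n/K^{1-1/k}\to\infty$ and $n/K^{1-1/(k+1)}\to0$. Then
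\[
a\rho^{2kT+1}\le\liminf R^F_T(n,K)\le\limsup R^F_T(n,K)\le a\rho^{2kT}.
\]
If the distribution of $x^*$ within $B$ is also known, the minimax error converges to $a\rho^{2kT+1}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Use the construction of Section \ref{sec:construction} with $\ell=2kT+1$ and $L=\lfloor K/(2\ell+2)\rfloor$, but omit layer $-1$. Then $J=\ell$, and $\tau=1$ in layer $0$. By (ii) and (iii), both $q$ and $bM$ are the same for every signed graph. Knowing them gives no information, and drawing a non-participant needs no query. By \eqref{eq:frame}, a frame draw at $(v,\sigma)$ can be simulated with at most one backward query at $v$. Lemma \ref{lem:query} with $D=2$ and $j=k$ gives the lower bound in both cases.

\emph{A deterministic approximation.} Fix $\zeta\in(0,1)$ and define the known set
\[
S=\bigl\{x:\ b(x)\ge\zeta\max(q(x),1/K)\bigr\}.
\]
Its complement has $p$-mass at most $2\zeta/\pi_-$. Let $\Pi$ be the diagonal matrix that indicates $S$, and put $M_S=\Pi M\Pi$, with the convention $M_S^0=\Pi$.

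Take $\tilde p=w_0b$, so that $\|\tilde p-p\|_1\le a$. If $bM$ is known, take instead $\tilde p=\omega q+w_0bG$. Then $\tilde p-p=(w_0b-p)G$ has norm at most $a\rho$. Define $p_0=\tilde p\Pi$ and $p_i=(\omega q+p_{i-1}G)\Pi$. Since $p=\omega q+pG$, we have $\|p_i-p\|_1\le\rho\|p_{i-1}-p\|_1+2\zeta/\pi_-$. Therefore
\begin{equation}\label{eq:approx}
|p_{2kT}m-\mu_y|\le\rho^{2kT}\|\tilde p-p\|_1+\frac{2\zeta}{\pi_-(1-\rho)}.
\end{equation}
It suffices to estimate $p_{2kT}m$ with mean squared error tending uniformly to zero, and then let $\zeta\to0$.

From here on, constants may depend on $\zeta$, $k$ and $T$. We have $p_i=\omega q\Pi+p_{i-1}(I-\omega M_S)$. So $p_{2kT}m$ is a fixed linear combination of terms $uM_S^im$, with $0\le i\le2kT$ and $u\in\{q\Pi,p_0\}$. Each such $u$ is known, and $|u|\le Cb$ because $bM\le q\le b/\zeta$ on $S$. Fix one term. Write $M_S^i=H_k\cdots H_1$, where each factor has the form $H=M_S^{i'+i''}$ with $0\le i',i''\le T$.

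\emph{Estimating one factor.} Start at $x\in S$ with probability $b(x)$, and abandon the walk with the remaining probability. From the starting class, run $i'$ backward steps and $i''$ forward steps in parallel. A forward step makes one $B$-draw and moves to the recorded class. A backward step from $x'$ makes one frame draw, moves to the true class, and multiplies the weight by $q(x')/b(x')$. Abandon the walk if it leaves $S$ or a frame draw finds a non-participant.

Let $W$ be the final weight, taken to be zero for an abandoned walk. Let $X^-$ and $X^+$ be the backward and forward end points. Then $0\le W\le\zeta^{-T}$, and \eqref{eq:frame} gives
\[
E\bigl[W\,1\{X^-=x,\ X^+=x'\}\bigr]=b(x)H(x,x').
\]
Let $\hat H(x,x')$ be the average of $W1\{X^-=x,X^+=x'\}/b(x)$ over $\lfloor cn\rfloor$ independent walks. We use separate walks for every factor of every term. For small $c$, this requires at most $n$ draws and $T$ waves.

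Write $\|h\|_b^2=\sum_xb(x)h(x)^2$. The rows of $H$ sum to at most one, so $(Hh)^2\le H(h^2)$. Also $bH\le\zeta^{-2T}b$, because $bM_S\le b/\zeta$. Now use $W^2\le\zeta^{-T}W$, together with $b\ge\zeta/K$ on $S$ and $n\le K$. For fixed $h$ and fixed $u'$ with $|u'|\le Cb$, we obtain
\begin{align*}
E\|\hat Hh\|_b^2&\le\sum_{x\in S}b(x)\Bigl\{1+\frac{C}{nb(x)}\Bigr\}H(h^2)(x)\le\frac{CK}{n}\|h\|_b^2,\\
E\{u'(\hat H-H)h\}^2&\le\frac Cn\sum_{x\in S}b(x)H(h^2)(x)\le\frac Cn\|h\|_b^2.
\end{align*}

\emph{Multiplying the factors.} The error of the estimator $u\hat H_k\cdots\hat H_1m$ is
\[
\sum_{t=1}^k uH_k\cdots H_{t+1}\,(\hat H_t-H_t)\,\hat H_{t-1}\cdots\hat H_1m.
\]
We have $|uH_k\cdots H_{t+1}|\le Cb$, and the estimated factors are independent. So the $t$th term has mean square at most $Cn^{-1}(K/n)^{t-1}\le CK^{k-1}/n^k$, which tends to zero. Together with \eqref{eq:approx}, this proves both upper bounds.
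\end{proof}

\section{Concluding Remarks}\label{sec:end}

When a misclassified auxiliary variable has many classes, a large overlap between the two samples does not by itself remove selection bias. Under our assumptions, the best attainable error depends on how often the design can respond to what it has seen. Each wave lengthens the chains of linked units by one, or by two when a frame is available. The sample size determines how many of these chains join.

These are worst-case statements for a participation model whose dimension grows. They do not conflict with consistency in the fixed model of Ang et al.\ (2026). They show that, in a bounded number of waves, no change of design or estimator can make that consistency uniform over our populations when $n\le K^\gamma$ with $\gamma<1$.

Our upper bounds treat the distribution of $B$ as known and allow repeated draws from every class. We have not determined how large a finite $B$ must be for them to hold, and the tuning constants in Section \ref{sec:method} were chosen for the proof. We also leave open the exact limits at the boundaries $n\asymp K^{1-1/k}$, the logarithmic factors in Theorem \ref{thm:rate}, the factor $\rho$ between the bounds in Theorem \ref{thm:frame}, and frame designs with a growing number of waves.

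\section*{References}

Ang, L., Clark, R., Loong, B. and Holmberg, A. (2026). Inference for non-probability samples using error-prone auxiliary information. arXiv preprint.

Assadi, S. and N, V. (2021). Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. \emph{Proceedings of STOC 2021}.

Canonne, C. L. and Gur, T. (2018). An adaptivity hierarchy theorem for property testing. \emph{Computational Complexity} 27, 671--716.

Chen, T. and Lumley, T. (2020). Optimal multiwave sampling for regression modeling in two-phase designs. \emph{Statistics in Medicine} 39, 4912--4921.

Das Sarma, A., Gollapudi, S. and Panigrahy, R. (2011). Estimating PageRank on graph streams. \emph{Journal of the ACM} 58(3).

Forsythe, G. E. and Leibler, R. A. (1950). Matrix inversion by a Monte Carlo method. \emph{Mathematical Tables and Other Aids to Computation} 4, 127--129.

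Kluger, D. M. and Bates, S. (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lipton, Z. C., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. \emph{Proceedings of ICML 2018}.

Lofgren, P., Banerjee, S. and Goel, A. (2016). Personalized PageRank estimation and search: a bidirectional approach. \emph{Proceedings of WSDM 2016}.

McIsaac, M. A. and Cook, R. J. (2015). Adaptive sampling in two-phase designs: a biomarker study for progression in arthritis. \emph{Statistics in Medicine} 34, 2899--2912.

Morikawa, K., Kim, J. K. and Kano, Y. (2017). Semiparametric maximum likelihood estimation with data missing not at random. \emph{Canadian Journal of Statistics} 45, 393--409.

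Tenenbein, A. (1972). A double sampling scheme for estimating from misclassified multinomial data with applications to sampling inspection. \emph{Technometrics} 14, 187--202.

Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. \emph{Proceedings of SODA 2011}.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\end{document}
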